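# Inverse Problems for Fixed Point and Differential Equations beyond the Collage Barrier: Optimal Ratios for Affinely Parametrized Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of contractions with factor $c$ that depends affinely on a parameter in a compact convex set. The collage method fits a fixed point to a target with an error at most $(1+c)/(1-c)$ times the least possible error. We determine how far an efficient algorithm can improve this ratio. In a Hilbert space, a new iteration achieves any ratio above $1/\sqrt{1-c^2}$, in a number of steps polynomial in the number of parameters. Achieving a ratio below this value is NP-hard. In the maximum norm, any improvement on the collage ratio is NP-hard. For least-squares fitting of a fully observed trajectory on $[0,1]$ by an affinely parametrized ODE with Lipschitz constant $K$, the threshold is again $1/\sqrt{1-c^2}$, where $K=c\arctan(1/c)+\operatorname{artanh}(c^2)$. This holds for every $K>0$, and the hardness holds already for scalar linear equations with time-dependent coefficients.

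**Keywords:** Collage Theorem, inverse problems, parameter identification, approximation algorithms, NP-hardness.

## 1 Fixed Point Equations and the Collage Barrier

Let $X$ be a real Banach space and $P\subset\mathbb R^m$ a nonempty compact convex set. For $a\in P$ let $T_a:X\to X$ have a unique fixed point $\bar x_a$. *Throughout the paper, $a\mapsto T_au$ is affine for every $u\in X$.* The dependence on $u$ may be nonlinear. Given a target $x\in X$, put

$$E(a)=\|x-\bar x_a\|,\qquad E_*=\min_{a\in P}E(a),\qquad \Delta(a)=\|x-T_ax\|.$$

The inverse problem is to minimize $E$, which in general is not convex. The collage method minimizes the convex function $\Delta$ instead. It rests on the following consequence of the triangle inequality.

**Theorem 1.** *([2,16]) If $T_a$ is a contraction with factor $c\in(0,1)$, then*

$$\frac{\Delta(a)}{1+c}\le E(a)\le\frac{\Delta(a)}{1-c}.$$

We say that a method has *ratio* $r$ if it always returns an $a\in P$ with $E(a)\le rE_*$. By Theorem 1, the collage method has ratio $(1+c)/(1-c)$. It has no smaller ratio, as one sees from $X=\mathbb R$, $x=0$, $P=[-c,c]$ and $T_au=au+1-\varepsilon a$ with $\varepsilon\downarrow0$.

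Kunze and Vrscay [10] applied the method to Picard operators. Kunze and La Torre [8], whose formulation we start from, use it to fit vector fields $\sum a_i\phi_i(t,u)$ in $L^2$. Its suboptimality for ODEs is studied in [7]. Vrscay and Saupe [16] asked whether the "collage barrier" can be broken, and investigated local descent on $E$. Optimal fractal coding, which involves discrete choices, is NP-hard [12]. In system identification, Lagrangian relaxation gives convex upper bounds for the trajectory error [14]; see [13] for a recent use of Picard operators in parameter estimation. To our knowledge, the best ratio attainable in polynomial time has not been determined for either contractions or ODEs.

Call a problem *explicit* if $X=\mathbb R^d$, $T_au=A_au+b_a$, $P$ is a polytope given by inequalities, and all data are rational. Both $d$ and $m$ are part of the input.

**Theorem 2.** *Fix $c\in(0,1)$ and $\eta\in(0,1)$, and let every $T_a$ be a contraction with factor $c$.*

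*(a) If $X$ is a Hilbert space, the algorithm of Section 2 has ratio $(1+\eta)/\sqrt{1-c^2}$. After a convex preprocessing stage it takes $O(m^2/\eta^2)$ steps, each consisting of a forward solve and a projected gradient step. The implied constant depends only on $c$. On explicit problems with the Euclidean norm, this ratio is attained in polynomial time.*

*(b) On explicit problems with the Euclidean norm, it is NP-hard to attain any fixed ratio smaller than $1/\sqrt{1-c^2}$.*

*(c) On explicit problems with the maximum norm, it is NP-hard to attain any fixed ratio smaller than $(1+c)/(1-c)$.*

For $c=0.6$, for example, the Hilbert threshold is $1.25$ while the collage ratio is $4$. Theorem 5 in Section 3 gives the exact threshold for differential equations, without requiring the Picard operator to be a contraction in $L^2$.

Several ingredients have earlier sources. The constant $1/\sqrt{1-c^2}$ occurs in a different problem, that of approximating the fixed point of one given contraction from a subspace [15]. Recoding against the current attractor is a known heuristic in image coding; see [5]. Our functional (2) is a Lagrangian relaxation in the spirit of [14], and the analysis of the iteration uses Zinkevich's argument for online gradient descent [17]. The lower bounds use the encoding of two-prover games as bilinear programs, as in [3], and a biased version of the long code from the theory of probabilistically checkable proofs.

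## 2 A Two-Point Collage Theorem

Let $X$ be a Hilbert space, let $0<c<1$, and put $\theta=c^{-2}-1$. The next definition lets us treat contractions and differential equations together.

We call the family $(T_a)$ *$c$-admissible* if there are a subspace $Z\subset X$, which is a Hilbert space under a norm $|\cdot|_1$, and a seminorm $|\cdot|_0$ on $X$, induced by a symmetric bilinear form, such that:

- (A1) $|u|_0\le\|u\|$ for $u\in X$;
- (A2) $T_au-T_av\in Z$ and $|T_au-T_av|_1\le|u-v|_0$ for $u,v\in X$ and $a\in P$;
- (A3) $|w|_1^2\ge|w|_0^2+\theta\|w\|^2$ for $w\in Z$.

Contractions with factor $c$ are $c$-admissible, with $Z=X$, $|\cdot|_0=\|\cdot\|$ and $|\cdot|_1=\|\cdot\|/c$.

In general, (A1) and (A3) give $|w|_0\le c|w|_1$ and $\|w\|\le\theta^{-1/2}|w|_1$. Hence $w\mapsto T_a(T_ax+w)-T_ax$ is a contraction of $Z$ with factor $c$. It follows that $T_a$ has a unique fixed point $\bar x_a=T_ax+w_a$, with $w_a\in Z$. By (A2),

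$$|w_a|_1\le|\bar x_a-x|_0\le\min\{E(a),\ c|w_a|_1+\Delta(a)\}.$$

With $C=1+\theta^{-1/2}/(1-c)$, we obtain

$$|w_a|_1\le E(a),\qquad \Delta(a)\le CE(a),\qquad E(a)\le C\Delta(a). \tag{1}$$

The last inequality, applied to the target $\bar x_b$, shows that $\bar x_a\to\bar x_b$ as $a\to b$. Thus $E$ has a minimizer $a_*$.

The collage distance evaluates $T_a$ only at the target. We also evaluate it at a second point $y\in X$. For $a\in P$ and $w\in Z$ define

$$\Psi_y(a,w)=\|z-x\|^2-|z-y|_0^2+|z-T_ay|_1^2,\qquad z=T_ax+w. \tag{2}$$

This is well defined, because $z-T_ay\in Z$ by (A2).

**Theorem 3.** *For a $c$-admissible family:*

*(i) $\Psi_y$ is a convex quadratic function of $(a,w)$ for every $y$;*

*(ii) $\Psi_y(a,w_a)\le E(a)^2$ for every $y$ and $a$;*

*(iii) $\Psi_{\bar x_a}(a,w)\ge(1-c^2)E(a)^2$ for every $a$ and $w$.*

**Proof.** (i) Both $z$ and $z-T_ay$ are affine in $(a,w)$. The quadratic part of the first two terms of (2) is $\|z\|^2-|z|_0^2$, which is nonnegative by (A1). The third term is convex.

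(ii) For $w=w_a$ we have $z=\bar x_a=T_az$. By (A2), the last two terms have a nonpositive sum.

(iii) For $y=\bar x_a$ we have $T_ay=y$. By (A3) and the Cauchy–Schwarz inequality,

$$\Psi_y(a,w)\ge\|z-x\|^2+\theta\|z-y\|^2\ge\frac{\theta}{1+\theta}\|x-y\|^2=(1-c^2)E(a)^2.\qquad\square$$

In particular, for every convex combination $a=\sum t_ia_i$, taking $y=\bar x_a$ and $w=\sum t_iw_{a_i}$ gives

$$(1-c^2)E(a)^2\le\sum t_iE(a_i)^2.$$

So the squared error satisfies Jensen's inequality up to the factor $1-c^2$. Theorem 3 also gives an algorithm, because the single point $(a_*,w_{a_*})$ makes all the functions $\Psi_y$ at most $E_*^2$.

**Algorithm.** We work in the affine hull of $P$, so we may assume that $P$ has interior points.

*Preprocessing.* Compute $\Delta_*=\min_P\Delta$. If $\Delta_*=0$, return a minimizer. Otherwise choose $R\in[\Delta_*,2\Delta_*]$ and put

$$P_0=\{a\in P:\Delta(a)\le C^2R\}.$$

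Since $C>1$, this convex set has interior points. Change parameters affinely so that $B(0,1)\subset P_0\subset B(0,\gamma)$. By John's theorem one can take $\gamma=m$. Give $\mathbb R^m\times Z$ the Hilbert norm

$$|(a,w)|^2=|a|^2+|w|_1^2/(CR)^2,$$

and let $\Pi$ be the projection onto $S=P_0\times\{w:|w|_1\le CR\}$. Set

$$G=100C^6R^2,\qquad N=\lceil(400\gamma C^8/\eta)^2\rceil,\qquad h=\frac{2\gamma}{G\sqrt N}.$$

*Iteration.* Start from $s_1=0$. For $k=1,\dots,N$, write $s_k=(a_k,w_k)$ and compute

$$y_k=\bar x_{a_k},\qquad g_k=\nabla\Psi_{y_k}(s_k),\qquad s_{k+1}=\Pi(s_k-hg_k). \tag{3}$$

Return the $a_k$ for which $\|x-y_k\|$ is least.

The gradient in (3) is taken with $y_k$ held fixed. No derivative of $T_au$ with respect to $u$ is needed, and none need exist.

**Theorem 4.** *For a $c$-admissible family, the algorithm has ratio $(1+\eta)/\sqrt{1-c^2}$.*

**Proof.** If $\Delta_*=0$, the returned parameter has error zero. Otherwise (1) gives $E_*\le CR$, $R\le2CE_*$ and $\Delta(a_*)\le C^2R$. Hence $s_*=(a_*,w_{a_*})\in S$. The set $S$ contains the unit ball and lies in the ball of radius $2\gamma$.

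By (1), $\|y_k-x\|\le C^3R$. Consider any $y$ with $\|y-x\|\le2C^3R$. On $S$ we have

$$\|z-x\|\le2C^2R,\qquad |z-y|_0\le4C^3R,\qquad |z-T_ay|_1\le|w|_1+\|x-y\|\le3C^3R.$$

Thus each of the three affine maps in (2) is bounded by $4C^3R$ on $S$. Its linear part has norm at most $4C^3R$, since $S$ contains the unit ball. Therefore $|\nabla\Psi_y|\le6(4C^3R)^2\le G$ on $S$.

Since $\Pi$ is nonexpansive,

$$|s_{k+1}-s_*|^2\le|s_k-s_*|^2-2h\langle g_k,s_k-s_*\rangle+h^2G^2. \tag{4}$$

By parts (iii), (i) and (ii) of Theorem 3, in that order,

$$(1-c^2)E(a_k)^2\le\Psi_{y_k}(s_k)\le\Psi_{y_k}(s_*)+\langle g_k,s_k-s_*\rangle\le E_*^2+\langle g_k,s_k-s_*\rangle. \tag{5}$$

Averaging (5) and summing (4), we find

$$(1-c^2)\min_kE(a_k)^2\le E_*^2+\frac{2\gamma G}{\sqrt N}\le\Big(1+\frac{800\gamma C^8}{\sqrt N}\Big)E_*^2\le(1+\eta)^2E_*^2.\qquad\square$$

**Proof of Theorem 2(a).** Only the running time on explicit problems remains. Increasing $c$ slightly and decreasing $\eta$, we may take $c$ rational. Any rational upper bound may replace $C$. Implied constants below depend only on $c$.

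First we check that the iteration tolerates errors. Replace $y_k$ by an iterate $T_{a_k}^jx$ satisfying $|y_k-\bar x_{a_k}|_1\le\delta R$, for which $j=O(\log(1/\delta))$ suffices. This changes the first inequality of (5) by $O(\delta R^2)$ and leaves the other two intact. Also allow $s_{k+1}$ to be any point of $S$ within $\delta$ of the value in (3). This adds $O(\gamma\delta)$ to (4). The final estimate changes by $O(\delta\sqrt N)E_*^2$. So we may run the algorithm with $\eta/2$ and take $\delta$ to be a small multiple of $\eta/\sqrt N$.

On an explicit problem, $\Delta^2$ is a rational convex quadratic. Its minimum over $P$ and a minimizer can be computed exactly in polynomial time [6]. If the minimum is positive, it is at least $2^{-\mathrm{poly}}$, and $P_0$ contains a ball of radius $2^{-\mathrm{poly}}$. The set $P_0$ has a polynomial-time separation oracle. The ellipsoid method therefore finds a change of parameters with $\gamma\le(m+1)\sqrt m$, and computes approximate projections, in polynomial time [4, Chapter 4]. Then $N$ is polynomial. The remaining operations are linear algebra, with the iterates rounded to polynomially many bits. $\square$

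We have not tried to optimize the constants in $N$.

## 3 The Inverse Problem for ODEs

Consider the Cauchy problem

$$\dot u(t)=f_a(t,u(t)),\qquad u(0)=x_0(a),\qquad t\in[0,1],\quad u(t)\in\mathbb R^d. \tag{6}$$

We assume that $f_a$ and $x_0(a)$ are affine in $a$, that $f_a$ is measurable in $t$ with $f_a(\cdot,0)\in L^1$, and that

$$|f_a(t,u)-f_a(t,v)|\le K|u-v| \tag{7}$$

in the Euclidean norm, for all $a\in P$, $t\in[0,1]$ and $u,v\in\mathbb R^d$. On a time interval of another length, $K$ stands for the Lipschitz constant multiplied by that length.

Let $X=L^2([0,1];\mathbb R^d)$. The solution $\bar x_a$ of (6) is the fixed point of the Picard operator

$$(T_au)(t)=x_0(a)+\int_0^tf_a(s,u(s))\,ds.$$

We call (6) *explicit* if $f_a(t,u)=A_a(t)u+b_a(t)$ with step-function coefficients, the target is piecewise linear, $P$ is a polytope, and all data are rational.

Define $c=c(K)\in(0,1)$ and $\rho(K)$ by

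$$K=c\arctan\frac1c+\operatorname{artanh}(c^2),\qquad \rho(K)=\frac1{\sqrt{1-c^2}}. \tag{8}$$

The right side of the first equation increases strictly from $0$ to $\infty$, because $\arctan(1/c)>c/(1+c^2)$. So $c(K)$ is well defined and continuous.

**Theorem 5.** *Fix $K>0$ and $\eta\in(0,1)$.*

*(a) Under the assumptions above, the algorithm of Section 2 has ratio $(1+\eta)\rho(K)$ and uses $O(m^2/\eta^2)$ solutions of (6). The implied constant depends only on $K$. On explicit problems, this ratio is attained in polynomial time.*

*(b) On explicit problems it is NP-hard to attain any fixed ratio smaller than $\rho(K)$. This holds even for $d=1$, with zero initial value and zero target.*

From (8),

$$\rho(K)=1+\frac{2K^2}{\pi^2}+O(K^3)\quad(K\to0),\qquad \rho(K)\sim\frac{e^{K-\pi/4}}{\sqrt2}\quad(K\to\infty).$$

By comparison, the collage method has no ratio smaller than $e^K$. To see this, take $\dot u=au$, $u(0)=1-\varepsilon a$, $P=[-K,K]$ and $x=0$. The method selects $a=K$, and $\|e^{Kt}\|/\|e^{-Kt}\|=e^K$. It follows from (8) that $\rho(K)<e^K$ for every $K$.

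**Table 1.** The threshold, and a lower bound for the collage ratio

| $K$ | $c(K)$ | $\rho(K)$ | $e^K$ |
|---|---|---|---|
| 0.5 | 0.32 | 1.05 | 1.65 |
| 1 | 0.60 | 1.25 | 2.72 |
| 2 | 0.92 | 2.54 | 7.39 |

The proof of (a) rests on a weighted inequality of Wirtinger type. Put $\theta=c^{-2}-1$ and $t_1=(c/K)\arctan(1/c)$. Then (8) reads

$$e^{2K(1-t_1)}=\frac{1+c^2}{1-c^2}=1+\frac2\theta. \tag{9}$$

Define

$$\lambda(t)=\begin{cases}1,&t\le t_1,\\ \frac\theta2\big(e^{2K(1-t)}-1\big),&t\ge t_1,\end{cases}\qquad
\varphi(t)=\begin{cases}\sin(Kt/c),&t\le t_1,\\ \sin(Kt_1/c)\,e^{K(t-t_1)},&t\ge t_1.\end{cases}$$

By (9), $\lambda$ is continuous, and $0<\lambda\le1$ on $[0,1)$. By the choice of $t_1$, $\varphi$ is $C^1$, $\dot\varphi>0$ and $\dot\varphi\ge K\varphi\ge0$.

**Lemma 1.** *If $w:[0,1)\to\mathbb R^d$ is locally absolutely continuous and $w(0)=0$, then*

$$K^{-2}\int_0^1\lambda|\dot w|^2\,dt\ge\int_0^1(\lambda+\theta)|w|^2\,dt. \tag{10}$$

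*Moreover, $\|\dot\varphi/K\|=\|\varphi\|/c$.*

**Proof.** We may assume that the left side of (10) is finite. On $(0,t_1)$ we have $\ddot\varphi=-K^2(1+\theta)\varphi$. On $(t_1,1)$ we have $\dot\lambda=-K(2\lambda+\theta)$ and $\dot\varphi=K\varphi$. On both intervals, therefore,

$$(\lambda\dot\varphi)'=-K^2(\lambda+\theta)\varphi.$$

The function $r=\lambda\dot\varphi/\varphi$ is nonnegative and locally Lipschitz on $(0,1]$. Almost everywhere,

$$\lambda|\dot w|^2-K^2(\lambda+\theta)|w|^2=(r|w|^2)'+\lambda\Big|\dot w-\frac{\dot\varphi}{\varphi}w\Big|^2.$$

Integrate over $[s,t]\subset(0,1)$. The boundary term at $t$ is nonnegative. The term at $s$ tends to zero as $s\to0$, because $r(s)\sim1/s$ and $|w(s)|^2\le s\int_0^s|\dot w|^2=o(s)$. Letting $s\to0$ and $t\to1$ proves (10).

For the last assertion, use $\cos(Kt_1/c)=c\,\varphi(t_1)$ and (9) to compute

$$\int_0^{t_1}\Big(\frac{c^2\dot\varphi^2}{K^2}-\varphi^2\Big)dt=\int_0^{t_1}\cos\frac{2Kt}{c}\,dt=\frac{c^2\varphi(t_1)^2}{K},$$

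$$\int_{t_1}^1\Big(\frac{c^2\dot\varphi^2}{K^2}-\varphi^2\Big)dt=-(1-c^2)\varphi(t_1)^2\,\frac{e^{2K(1-t_1)}-1}{2K}=-\frac{c^2\varphi(t_1)^2}{K}.$$

The two integrals cancel. $\square$

**Proof of Theorem 5(a).** Put

$$|u|_0^2=\int_0^1\lambda|u|^2\,dt,\qquad |w|_1^2=K^{-2}\int_0^1\lambda|\dot w|^2\,dt.$$

Let $Z$ consist of the functions $w$ in Lemma 1 with $|w|_1<\infty$. This is a Hilbert space, and $Z\subset X$ by (10). Conditions (A1), (A2) and (A3) follow from $\lambda\le1$, from (7) and from (10), respectively. So the Picard operators are $c(K)$-admissible, and Theorem 4 applies.

For the running time, increase $K$ slightly to a rational number. Replace $\lambda$ by a fixed rational step function $\tilde\lambda$ with $\lambda\le\tilde\lambda\le\min\{1,\lambda+\delta\}$. Then (A1) and (A2) still hold, and (A3) holds with $\theta-\delta$ in place of $\theta$. These changes affect the ratio as little as we wish.

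On an explicit problem, $\Delta^2$ is again a rational quadratic, and all iterates are piecewise polynomials on a fixed partition. A Picard iteration raises the degree by at most one. A gradient step raises it by at most two, because the element $v\in Z$ representing $w\mapsto\int g\cdot w$ satisfies $\dot v(t)=K^2\tilde\lambda(t)^{-1}\int_t^1g$. The degrees thus remain polynomially bounded, and the proof of Theorem 2(a) applies. $\square$

## 4 Extremal Examples

We use the following consequence of the PCP theorem [1] and the parallel repetition theorem [11].

**Theorem 6.** *(Label Cover) For every $\varepsilon\in(0,1)$ there are finite sets $\Sigma'$ and $\Sigma$ for which the following problem is NP-hard. The input is a bipartite multigraph with vertex classes $I,J$ and edge set $F$, together with maps $\pi_e:\Sigma'\to\Sigma$, $e\in F$. A labelling assigns elements of $\Sigma'$ to $I$ and elements of $\Sigma$ to $J$. It satisfies $e=(i,j)$ if $\pi_e$ maps the label of $i$ to the label of $j$. One must distinguish between:*

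- *YES: some labelling satisfies every edge;*
- *NO: every labelling satisfies at most $\varepsilon|F|$ edges.*

In all the examples, a parameter $a$ consists of probability vectors $p_i$ on $\Sigma'$, for $i\in I$, and $q_j$ on $\Sigma$, for $j\in J$. Thus $P$ is a product of simplices. For $e=(i,j)$, let $p^e\in\mathbb R^\Sigma$ be the image of $p_i$ under $\pi_e$, and let $q^e=q_j$. Put

$$V(a)=\frac1{|F|}\sum_{e\in F}\langle p^e,q^e\rangle.$$

This is the expected fraction of satisfied edges when the labels are drawn independently. In the YES case $V=1$ at a vertex of $P$. In the NO case $V\le\varepsilon$ on $P$.

The target is always $x=0$. To prove that a ratio $r$ is NP-hard to attain, it suffices to arrange that, in the YES case, $V(a)\le\varepsilon$ implies $E(a)>rE_*$. Evaluating $V$ at the returned parameter then decides the Label Cover instance.

**Example 1 (proof of Theorem 2(b)).** Decreasing $c$ slightly, we may assume that $c$ and $\kappa=\sqrt{1-c^2}$ are rational. Repeating each edge $|F|$ times, we may assume that $|F|=n^2$. The vectors $\xi=n^{-1}(p^e)_{e\in F}$ and $\zeta=n^{-1}(q^e)_{e\in F}$ have Euclidean norm at most $1$, and $\langle\xi,\zeta\rangle=V(a)$. On $\mathbb R\times\mathbb R^{F\times\Sigma}$ define

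$$T_a(t,u)=\big(\kappa+c^2t-c\kappa\langle\xi,u\rangle,\ c\zeta\big).$$

This map is affine in $a$, and its Lipschitz constant is at most $\sqrt{c^4+c^2\kappa^2}=c$. Its fixed point is

$$\bar x_a=\Big(\frac{1-c^2V(a)}{\kappa},\ c\zeta\Big).$$

In the YES case $E_*^2\le\kappa^2+c^2=1$. If $V(a)\le\varepsilon$, then $E(a)\ge(1-c^2\varepsilon)/\kappa$. Taking $\varepsilon$ small proves the claim. $\square$

**Example 2 (proof of Theorem 2(c)).** We may take $c$ rational. Give the same space the maximum norm. The functional $\ell_a(u)=|F|^{-1}\sum_e\langle p^e,u^e\rangle$ has norm $1$. Define

$$T_a(t,u)=\big(\tau,\ \tau\mathbf 1-2(q^e)_{e\in F}\big),\qquad \tau=1+c+c\,\ell_a(u).$$

This map is affine in $a$ and has contraction factor $c$. At its fixed point $\ell_a(u)=t-2V(a)$, so

$$t=\frac{1+c-2cV(a)}{1-c}.$$

If $V(a)=1$, then $t=1$ and $E(a)=1$. If $V(a)\le\varepsilon$, then $E(a)\ge(1+c-2c\varepsilon)/(1-c)$. Again it suffices to take $\varepsilon$ small. $\square$

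**Example 3 (proof of Theorem 5(b)).** The state is now scalar, so we encode the instance in rapid oscillations in time. We may take $K$ rational. With $c$ and $\varphi$ as in Section 3, put

$$D=\dot\varphi/K,\qquad \mu=\varphi/D,\qquad y=\varphi/c^2.$$

These functions are Lipschitz, and $0\le\mu\le1$. Since $\varphi=\mu D$,

$$\dot\varphi=K\big[\mu\varphi+(1-\mu^2)D\big],\qquad\varphi(0)=0. \tag{11}$$

Divide $[0,1]$ into $n$ equal cells. Approximate $D,\mu,y$ uniformly, to within $O(1/n)$, by functions $D_n,\mu_n,y_n$ that are constant and rational on each cell, with $0\le\mu_n\le1$. Here and below, implied constants depend only on $K$.

Divide each cell into intervals indexed by $(e,\omega)\in F\times\{-1,1\}^\Sigma$, of lengths

$$\frac1{n|F|}\prod_{\beta\in\Sigma}\frac{1+\mu_n\omega_\beta}{2}.$$

On the interval $(e,\omega)$ put $s_a=\langle p^e,\omega\rangle$ and $r_a=\langle q^e,\omega\rangle$. These step functions are linear in $a$ and bounded by $1$ in absolute value. At a uniformly random time in a cell, $e$ is uniform, and the $\omega_\beta$ are independent of $e$ and of each other, with mean $\mu_n$. The averages over the cell are therefore

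$$\overline{s_a}=\overline{r_a}=\mu_n,\qquad \overline{1-s_ar_a}=(1-\mu_n^2)\big(1-V(a)\big). \tag{12}$$

Let $Y_a=y_n-D_nr_a$. Choose a continuous piecewise linear function $\chi:[0,1]\to[0,1]$, with rational data, that vanishes at the endpoints of all the intervals and equals $1$ outside a set of measure at most $1/n$. Then $\chi Y_a$ is continuous and piecewise linear. Consider the scalar equation

$$\dot u=Ks_a\,(u-y_n)+KD_n+(\chi Y_a)',\qquad u(0)=0. \tag{13}$$

It is explicit, is affine in $a$, and satisfies (7). For fixed $n$ and $\varepsilon$, it is constructed in polynomial time.

Let $u$ solve (13), and put $v=u-\chi Y_a$. Then $v(0)=0$ and

$$\dot v=K\big[s_av+D_n(1-s_ar_a)\big]-Ks_a(1-\chi)Y_a.$$

By Gronwall's inequality, $v$ and $\dot v$ are $O(1)$. Hence $v$ varies by $O(1/n)$ on each cell. Integrating cell by cell and using (12), we obtain

$$v(t)=K\int_0^t\Big[\mu v+\big(1-V(a)\big)(1-\mu^2)D\Big]ds+O(1/n).$$

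Comparison with (11), again by Gronwall's inequality, gives

$$u=\chi Y_a+\big(1-V(a)\big)\varphi+O(1/n) \tag{14}$$

uniformly in $t$, in $a$ and in the Label Cover instance.

By (12), $\langle\chi Y_a,\varphi\rangle=\langle y-\varphi,\varphi\rangle+O(1/n)$. Thus, for every $a$,

$$E(a)\ge\frac{\langle u,\varphi\rangle}{\|\varphi\|}=\big(c^{-2}-V(a)\big)\|\varphi\|+O(1/n). \tag{15}$$

In the YES case, take a vertex of $P$ with $V(a)=1$. At a vertex $r_a^2=1$. By (12), (14) and the identity $\|D\|=\|\varphi\|/c$ of Lemma 1,

$$E_*^2\le\int_0^1(y^2-2y\varphi+D^2)\,dt+O(1/n)=\frac{1-c^2}{c^4}\|\varphi\|^2+O(1/n). \tag{16}$$

Given $r<1/\sqrt{1-c^2}$, choose $\varepsilon$ small and $n$ large, depending only on $r$ and $K$. By (15) and (16), in the YES case $V(a)\le\varepsilon$ implies $E(a)>rE_*$. $\square$

These examples use polytopes of growing dimension, and Example 3 uses time-dependent coefficients. They do not exclude better ratios for narrower classes, such as autonomous scalar equations or parameters ranging over a Euclidean ball.

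## 5 An Application: Identification of a Diffusion Coefficient

Let $\Omega\subset\mathbb R^d$ be bounded and open, and consider

$$-\operatorname{div}(k_a\nabla u)=F_a,\qquad u\in H_0^1(\Omega). \tag{17}$$

Assume that $k_a\in L^\infty(\Omega)$ and $F_a\in H^{-1}(\Omega)$ are affine in $a$, and that $\alpha\le k_a\le\beta$ for all $a\in P$, where $0<\alpha<\beta$. We wish to fit the solution to a target $x\in H_0^1(\Omega)$ in the norm $\|u\|=\|\nabla u\|_{L^2}$.

Define $T_a$ on $H_0^1(\Omega)$ by

$$\langle T_au,v\rangle=\langle u,v\rangle-\frac2{\alpha+\beta}\Big(\int_\Omega k_a\nabla u\cdot\nabla v-F_a(v)\Big).$$

The fixed point of $T_a$ is the solution of (17). The pointwise bound on $k_a$ makes $T_a$ a contraction with factor $c=(\beta-\alpha)/(\beta+\alpha)$.

Here $\Delta(a)$ is a constant multiple of the $H^{-1}$ norm of the residual of (17) at $x$. Minimizing it is the generalized collage method of [9], for which Theorem 1 gives the ratio $\beta/\alpha$. Theorem 2(a) gives the following.

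**Theorem 7.** *Under these assumptions, for every $\eta\in(0,1)$ the algorithm of Section 2 returns an $a\in P$ with*

$$E(a)\le(1+\eta)\,\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\,E_*.$$

*It uses $O(m^2/\eta^2)$ solutions of (17), with an implied constant depending only on $\beta/\alpha$.*

For a contrast $\beta/\alpha=100$, the guarantee falls from $100$ to $5.05(1+\eta)$. We do not claim that this ratio is optimal within the class (17).
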